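# Consistent Multi-Label Classification under Unknown Instance-Dependent Inexact Supervision

Claude

*Autonomous unpublished manuscript*

## Abstract

In partial and complementary multi-label learning, an annotator excludes some irrelevant labels and leaves the others as candidates. Existing consistent approaches take the exclusion rates to be the same for all instances, and they rely on uniformity, anchor points, or class priors. In this paper, every rate is an arbitrary unknown function of the instance. We show that a bound $k$ on the number of relevant labels can replace all knowledge of the rates, and we give a necessary and sufficient combinatorial condition for this. In particular, if every set of at most $k$ out of $q$ labels is possible, then consistent learning for all example-based metrics is possible exactly when $q\ge 2k+1$. Independence of every $k+1$ exclusions suffices, and independence of every $k$ does not. The main tool is a stability inequality whose constant depends neither on $q$ nor on the rates. For independent exclusions, it yields a regret bound for likelihood training with any model. It also yields the minimax regret $(b^{k+1}/n)^{\beta/(2\beta+d)}$ for the Hamming, subset, F1, and Jaccard losses on nondegenerate $\beta$-smooth problems in dimension $d$, where $b$ measures the number of false candidates.

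## 1 Introduction

Multi-label classification (MLC) assigns a set of relevant labels to each instance. Exact label sets are expensive to collect, so weaker annotations are often used. Partial multi-label learning (PML) provides a candidate set that contains all relevant labels (Xie & Huang, 2018). Complementary multi-label learning (CML) provides some irrelevant labels (Gao et al., 2023). Taking complements turns one into the other.

Consistent approaches depend on information about the annotator. Gao et al. (2023) assumed uniformly drawn complementary labels. Xie & Huang (2023) used class-conditional rates, which are known or estimated from anchor points. Li et al. (2023) estimated such rates from label correlations and a selected subset of likely clean examples. Recently, Wang et al. (2026) proposed COMES, in which an irrelevant label $j$ is excluded with a constant probability $p_j$. Their estimators use the class prior $\pi_j$ instead of $p_j$. However, label $j$ is excluded with the observable probability $p_j(1-\pi_j)$, so the prior carries the same information as the rate. They left open both instance-dependent generation and metrics beyond the Hamming and ranking losses.

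Instance dependence has mostly been studied when there is one relevant label. Guarantees there rest on a dominance condition (Cour et al., 2011), on deterministic labels (Lv et al., 2020), or on candidate sets whose probability does not depend on which member is true (Wu et al., 2023). Xu et al. (2023) assumed a reliable initial region and flipping probabilities bounded in terms of the posterior. Qiao et al. (2023) fitted instance-dependent Bernoulli rates together with the classifier and bounded the estimation error of their objective. For general label noise, identification at a single instance requires several annotations of it (Liu et al., 2023).

The difficulty is visible with one label. At an instance $x$, the data reveal only the product of its exclusion rate and its probability of being irrelevant. Our observation is that the labels can calibrate one another. If at most $k$ labels are relevant, then correcting with the true rates makes every moment of order $k+1$ vanish. We determine when this constraint identifies the posterior, and at what statistical cost. Table 1 compares the resulting guarantees with earlier ones.

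**Table 1:** Comparison with consistent PML and CML approaches.

| Approach | Exclusion rates | What resolves the ambiguity | Metrics |
|---|---|---|---|
| Xie & Huang (2023) | constant | known rates or anchor points | Hamming, ranking |
| Wang et al. (2026) | constant | class priors | Hamming, ranking |
| This paper | arbitrary in $x$ | cardinality bound and $(k+1)$-wise independence | all example-based |

Our contributions are as follows:

- We characterize the families of possible label sets that allow consistent learning with unknown instance-dependent rates. We also determine the exact order of independence needed (Theorems 1 and 3).
- We prove a dimension-free stability inequality (Theorem 2), and derive minimax rates that are sharp in both the sample size and the noise level (Theorem 4).
- We give a regret bound for likelihood training (Theorem 5) and a closed formula for the rates (Proposition 1).

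The closest mathematical antecedent is the work of Sturmfels & Zwiernik (2013). At a fixed instance and under full independence, our model is a one-sided case of their hidden subset models. For one relevant label, identifiability from the exact distribution can be read off their cumulant formula (Theorem 4.1 and Example 5.2 there). Locating unknown noise through a vanishing moment condition is also analogous to the treatment of an unknown mixture variance by Lindsay (1989).

## 2 Preliminaries

This section fixes the notation and the learning problem.

### 2.1 Multi-Label Classification

Let $\mathcal X\subseteq\mathbb R^d$ and $\mathcal Y=\{1,\dots,q\}$. The relevant set $Y\subseteq\mathcal Y$ has indicator vector $y$, and $\mu_x$ is its law given $x$. Fix $k\ge1$, and let $\mathcal M_k$ be the set of distributions on label sets of size at most $k$. We assume $\mu_x\in\mathcal M_k$ throughout.

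An *example-based metric* is a real-valued loss $\mathcal L(a,Y)$ with finitely many predictions $a$. Examples include the ranking loss, one-error, coverage, and negative average precision. The regret of a classifier $f$ is

$$\mathrm{Reg}_{\mathcal L}(f)=\mathbb E\,\mathcal L(f(x),Y)-\mathbb E_x\min_a\mathbb E_{\mu_x}\mathcal L(a,Y).$$

We state rates for four *set losses*, namely the unnormalized Hamming, subset, F1, and Jaccard losses:

$$|H\triangle Y|,\qquad \mathbb I(H\ne Y),\qquad 1-\frac{2|H\cap Y|}{|H|+|Y|},\qquad 1-\frac{|H\cap Y|}{|H\cup Y|}.$$

Here $H$ is the predicted set and $0/0=1$. The *plug-in classifier* of an estimated posterior minimizes the expected loss under that estimate.

For a vector $v$, write $v^A=\prod_{j\in A}v_j$ and $v(A)=\sum_{j\in A}v_j$, and let $v_A$ be its restriction to $A$. Products and quotients of vectors are coordinatewise. The $m$-th elementary symmetric polynomial is $e_m$, and $\delta_A$ is the point mass at $A$. The letters $C$ and $c$ denote positive constants that **depend only on $k$** and may change between occurrences.

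### 2.2 Multi-Label Classification under Inexact Supervision

The learner receives $n$ i.i.d. pairs $(x_i,S_i)$. The candidate set $S\supseteq Y$ has indicator vector $s$, and $P_x$ is its law given $x$. Each training example is annotated once. The learner knows $k$, but has no clean labels, class priors, or exclusion rates. It is *consistent* if its expected regret tends to zero.

## 3 Methodology

We begin with the generation process and determine when learning is possible. We then present a moment strategy, a likelihood strategy, and a formula for the rates.

### 3.1 Data Generation Process

Let $p:\mathcal X\to(0,1]^q$ be an arbitrary measurable function. The generation process is *independent* if, given $(x,Y)$, each $j\notin Y$ is excluded independently with probability $p_j(x)$. More generally, it has *order $r$* if

$$\Pr(A\cap S=\emptyset\mid x)=p(x)^A\,\Pr(A\cap Y=\emptyset\mid x)\qquad\text{for all }|A|\le r. \tag{1}$$

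An independent process has every order. The assumption of Wang et al. (2026) is order one with constant $p$.

**Definition 1.** A nonempty set $D\subseteq\mathcal Y$ is a *bottleneck* of a family $\mathcal F$ of label sets if $|Y\setminus D|\le k-|D|/2$ for all $Y\in\mathcal F$.

**Theorem 1.** *Let $\mathcal F$ be a nonempty family of label sets of size at most $k$. Consider all problems in which $\mu_x$ gives positive probability to each member of $\mathcal F$, for almost every $x$.*

1. *If $\mathcal F$ has no bottleneck, there is one posterior estimator whose plug-in classifiers are consistent for every example-based metric and every process of order $k+1$.*
2. *If $\mathcal F$ has a bottleneck, there are two such problems with independent generation and the same law of $(x,S)$. For every $n$, every learner has expected Hamming regret at least $3/20$ on one of them.*
3. *For any $\mathcal F$, no learner is consistent for the Hamming loss over all processes of order $k$.*

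Appendix A.2 gives the proof. To see where the condition comes from, suppose that two explanations of the data have different rates exactly on $D$. The difference has one sign on at least half of $D$. There, one explanation treats as true labels some of what the other treats as independent noise. It must therefore allow all those labels to occur on top of anything outside $D$, and the cardinality bound makes $D$ a bottleneck.

Three cases illustrate the criterion.

- The family of all sets of size at most $k$ has no bottleneck exactly when $q\ge2k+1$. Indeed, $D=\mathcal Y$ is a bottleneck if $q\le2k$, and otherwise $\min(k,q-|D|)>k-|D|/2$ for all nonempty $D$. The same holds for the family of all $k$-sets.
- For $k=1$, a family of singletons has no bottleneck exactly when it contains at least three classes. This covers ordinary partial-label learning with any softmax posterior on three or more classes.
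- A family containing three disjoint $k$-sets has no bottleneck.

For quantitative results, define the margins

$$\gamma_0(\mu)=\min_{D\ne\emptyset}\mu\big(|Y\setminus D|>k-|D|/2\big),\qquad \gamma(\mu)=\min_{D\neq\emptyset}\mu\big(|Y|=k,\ |Y\cap D|<|D|/2\big).$$

The support of $\mu$ has no bottleneck exactly when $\gamma_0(\mu)>0$. The smaller margin $\gamma(\mu)$ counts only the $k$-sets. In ordinary multi-class classification, both margins equal the probability outside the two most likely classes.

### 3.2 Moment Strategy

An *array* is a collection $F=(F[T])_{|T|\le k+1}$ of real numbers. We identify a distribution or signed measure $\mu$ with its moment array $\mu[T]=\mathbb E_\mu y^T$. Define

$$F^\downarrow(m,A)=\sum_{T\supseteq A,\ |T|=m}F[T],\qquad \|F\|^2=\sum_{m=0}^{k+1}\sum_{|A|\le m}F^\downarrow(m,A)^2.$$

The partial sums allow this norm to detect mass spread over many rare labels. By convexity, $\|\mu\|\le C$ on $\mathcal M_k$. For $t\in(0,\infty)^q$, let

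$$(U_tF)[T]=\sum_{B\subseteq T}(1-t)^{T\setminus B}\,t^B F[B].$$

This operator substitutes $t_j(1-y_j)$ for $1-y_j$ in every moment. Hence $U_tU_{t'}=U_{tt'}$, and Eq. (1) with $r=k+1$ says that $P_x=U_{p(x)}\mu_x$. The inverse $U_p^{-1}$ applies the unbiased correction of Natarajan et al. (2013) to moments.

Our main result is that any two approximate explanations of the same moments have close posteriors.

**Theorem 2.** *Let $\mu,\mu'\in\mathcal M_k$ and $p,p'\in(0,1]^q$. Let $W$ be any array with $W[\emptyset]=1$, and put*

$$\epsilon=\|U_p^{-1}W-\mu\|+\|U_{p'}^{-1}W-\mu'\|.$$

*(a) If $\gamma_0(\mu)>0$, then $\|\mu-\mu'\|\le C\gamma_0(\mu)^{-C}\epsilon^{c}$.*

*(b) If $\gamma(\mu)>0$, then $\|\mu-\mu'\|\le C\gamma(\mu)^{-C}\epsilon$.*

Appendix A.3 gives the proof. The constants involve neither $q$ nor the rates, and $\mu'$ needs no margin. Since $W$ is arbitrary, the theorem also covers violations of the model that perturb the corrected moments slightly.

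This suggests an estimator. Let $\widehat W_x$ be the average of $\delta_{S_i}$ over training instances near $x$, and choose

$$(\hat\mu_x,\hat p_x)\ \text{ to minimize }\ \|U_{p'}^{-1}\widehat W_x-\mu'\|\ \text{ over }\mathcal M_k\times(0,1]^q,\ \text{ to within }1/n. \tag{2}$$

The true pair is feasible. Therefore Theorem 2 applies to $\mu_x$ and $\hat\mu_x$ with

$$\epsilon\le 2\|U_{p(x)}^{-1}\widehat W_x-\mu_x\|+1/n. \tag{3}$$

The norm on the right is the error of an oracle that knows the rates and estimates the moments up to order $k+1$.

**Theorem 3.** *Suppose that the process has order $k+1$ and that $\gamma_0(\mu_x)>0$ almost surely. Form $\widehat W_x$ from the $m_n$ nearest neighbors, with random tie-breaking, where $m_n\to\infty$ and $m_n/n\to0$. Then the plug-in classifier of Eq. (2) is consistent for every example-based metric.*

Appendix A.4 gives the proof. No continuity is assumed, and the support of $\mu_x$ may vary with $x$.

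We next determine the statistical cost. Define the *noise level*

$$b(p)=1+\sum_{j=1}^q\frac{1-p_j}{p_j}.$$

For fixed $k$ and rates bounded away from zero, it is comparable to one plus the expected number of false candidates. For $\beta\in(0,1]$, let $\mathcal P(b,\gamma,\beta)$ consist of the problems on $[0,1]^d$ with independent generation such that, for all $x,x'$ in the support,

$$b(p(x))\le b,\qquad\gamma(\mu_x)\ge\gamma,\qquad \|\mu_x-\mu_{x'}\|_1+\|\ln p(x)-\ln p(x')\|_1\le\|x-x'\|_\infty^\beta.$$

For measures, $\|\cdot\|_1$ is the sum of the absolute point masses. The marginal law of $x$ is arbitrary.

**Theorem 4.** *Let $\mathcal L$ be a set loss, let $\gamma\in(0,1]$, and put $r_n=\min\{1,(b^{k+1}/n)^{\beta/(2\beta+d)}\}$.*

1. *With $\widehat W_x$ averaged over the cells of a suitable grid, the plug-in classifier of Eq. (2) has expected regret at most $C\gamma^{-C}r_n$ on $\mathcal P(b,\gamma,\beta)$, for every $q$.*
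2. *There is $\gamma_k>0$, depending only on $k$, with the following property. If $\gamma\le\gamma_k$ and $q\ge b\ge8k^2+3$, then every learner has expected regret at least $c\,r_n$ on some problem in $\mathcal P(b,\gamma,\beta)$.*

Appendix A.5 gives the proof. The exponent in $n$ is the usual nonparametric one, and the effective sample size is $n/b^{k+1}$. The case $d=0$, a single instance, is included. Thus the factor $b^{k+1}$ is unavoidable even for constant rates once the class priors are withheld.

### 3.3 Likelihood Strategy

Theorem 2 also justifies ordinary risk minimization. Let a model $g$, such as a neural network with two heads, output a posterior $\mu^g_x\in\mathcal M_k$ and rates $p^g(x)$. Define

$$P^g_x(S)=\sum_{Y\subseteq S}\mu^g_x\{Y\}\,(1-p^g(x))^{S\setminus Y}\,p^g(x)^{\mathcal Y\setminus S},\qquad R(g)=\mathbb E\big[-\ln P_x^g(S)\big].$$

For $k=1$, this is close to the likelihood of Qiao et al. (2023). Let $R^*$ be the risk of the true pair, and let $f_g$ be the plug-in classifier of $\mu^g$.

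**Theorem 5.** *Suppose that generation is independent, and that the true and modeled rates have noise level at most $b$ everywhere. For every set loss and every $\gamma\in(0,1]$,*

$$\mathrm{Reg}_{\mathcal L}(f_g)\le C\gamma^{-C}\sqrt{b^{k+1}\,(R(g)-R^*)}+C\Pr\big(\gamma(\mu_x)<\gamma\big).$$

*If $g$ minimizes the empirical risk over a finite class $\mathcal G$ of such models that contains the truth, then with probability at least $1-\alpha$ the bound also holds with $\ln(|\mathcal G|/\alpha)/n$ in place of $R(g)-R^*$.*

Appendix A.6 gives the proof. If $\gamma(\mu_x)>0$ almost surely, then $R(g)\to R^*$ forces the regret to zero. The posterior head cannot hide its errors in the rate head.

### 3.4 A Closed Formula for the Rates

The two strategies above involve nonconvex optimization. A simple support condition allows us to avoid it.

**Proposition 1.** *Fix an instance with posterior $\mu\in\mathcal M_k$ and independent generation. Suppose that the support of $\mu$ contains two disjoint $k$-sets that avoid label $j$. For independent candidate sets $S,S'$, let $Z_j=(-1)^ke_{2k}\big((s_i-s_i')_{i\ne j}\big)$. Then $\mathbb EZ_j>0$ and*

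$$p_j=\frac{\mathbb E[(1-s_j)Z_j]}{\mathbb E Z_j}.$$

Appendix A.7 gives the proof. Each summand of $\mathbb EZ_j$ is, up to sign, the quadratic invariant underlying the $n$-tangle of Wong & Christensen (2001). The weight $Z_j$ takes $O(qk)$ operations to compute. Both expectations are polynomials in $P_x$, so averages over pairs of neighbors estimate them consistently. For constant rates, the proposition also applies to the marginal law of $Y$. It then gives the class prior $\pi_j=1-\Pr(s_j=0)/p_j$ from the candidate sets alone.

## 4 Conclusion

We showed that a cardinality bound can replace knowledge of an instance-dependent generation process. The absence of a bottleneck is necessary and sufficient, the required order of independence is $k+1$, and the minimax effective sample size is $n/b^{k+1}$.

There are three limitations. First, necessity refers to the whole class of posteriors in Theorem 1, so further assumptions, such as deterministic labels, can permit learning despite a bottleneck. Second, the margins require suitably large label sets to have positive probability, and we have not optimized the dependence on the margins or on $k$. Third, the results are theoretical, and we do not know whether an efficient algorithm attains the optimal power of $b$.

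## A Proofs

### A.1 Auxiliary Lemmas

Let $F^{(m)}$ be the *level-$m$* part of $F$, which keeps the entries with $|T|=m$. Different levels are orthogonal. By Möbius inversion, there is a unique signed measure on sets of size at most $k$ whose moments agree with $F$ up to level $k$. We call it the *truncation* of $F$. Define

$$\|u\|_*=\|u\|_2+|u(\mathcal Y)|,\qquad (L_uF)[T]=\sum_{j\in T}u_jF[T\setminus j].$$

Given $B\subseteq D$, the *slice* $F^B$ is the array on $\mathcal Y\setminus D$ with $F^B[E]=F[B\cup E]$. Entries of $F$ above level $k+1$ are read as zero.

**Lemma 1.** *Let $u\in\mathbb R^q$. In (b) and (c), let $t=1-u$ be positive.*

*(a) $\|L_uF\|\le C\|u\|_*\|F\|$.*

*(b) $\|U_tF-F\|\le C\|u\|_*(1+\|u\|_*)^k\|F\|$.*

*(c) If $\mu\in\mathcal M_k$ and $\|u\|_*\le1$, then $\|(U_t\mu)^{(k+1)}-L_u\mu^{(k)}\|\le C\|u\|_*^2$.*

*(d) If $|D|\le2k+1$, then $\|F^B\|\le C\|F\|$.*

*Proof.* Put $(\Lambda_vF)[T]=v(T)F[T]$. Direct summation gives

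$$(\Lambda_vF)^\downarrow(m,A)=v(A)F^\downarrow(m,A)+\sum_{j\notin A}v_jF^\downarrow(m,A\cup j),$$

$$(L_uF)^\downarrow(m+1,A)=\big(u(\mathcal Y)-2u(A)\big)F^\downarrow(m,A)-\sum_{j\notin A}u_jF^\downarrow(m,A\cup j)+\sum_{j\in A}u_jF^\downarrow(m,A\setminus j).$$

By Cauchy–Schwarz, each of the last two sums has squared $\ell_2$ norm over $A$ at most $(k+1)\|u\|_2^2\|F^{(m)}\|^2$. Also $|u(A)|\le C\|u\|_2$. This proves (a), and in the same way $\|\Lambda_vF\|\le C\|v\|_2\|F\|$.

Put $(\Gamma_lF)[T]=e_l(u_T)F[T]$. Newton's identities express $\Gamma_l$ as a polynomial of weighted degree $l$ in the operators $\Lambda_v$, where $v$ ranges over the coordinatewise powers of $u$. Hence $\|\Gamma_lF\|\le C\|u\|_2^l\|F\|$. Expanding $t^B$ in the definition of $U_t$ yields

$$U_t=\sum_{a+l\le k+1}\frac{(-1)^l}{a!}L_u^a\,\Gamma_l.$$

The $(a,l)$ term has operator norm at most $C\|u\|_*^{a+l}$, and the $(0,0)$ term is the identity. This gives (b). For $\mu\in\mathcal M_k$, the terms with $a=0$ vanish at level $k+1$, which gives (c). Finally, (d) follows from inclusion–exclusion:

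$$(F^B)^\downarrow(l,A)=\sum_{B\subseteq B'\subseteq D}(-1)^{|B'\setminus B|}F^\downarrow(l+|B|,A\cup B').\qquad\square$$

**Lemma 2.** *Let $\mu,\mu'\in\mathcal M_k$. For a set loss, a prediction that is optimal under $\mu'$ has regret at most $C\|\mu-\mu'\|$ under $\mu$. For any example-based metric, the same holds with a constant that also depends on the metric and on $q$.*

*Proof.* For a signed measure $\omega$ on sets of size at most $k$,

$$\omega^\downarrow(m,A)=\sum_{l=m}^k\binom{l-|A|}{m-|A|}\,\omega(A\subseteq Y,\ |Y|=l).$$

This system is triangular with unit diagonal, so

$$|\omega(A\subseteq Y,\ |Y|=l)|\le C\|\omega\|. \tag{4}$$

Take $\omega=\mu-\mu'$. It suffices to bound $|\mathbb E_\omega\mathcal L(H,Y)|$ for the optimal predictions under $\mu$ and $\mu'$. Eq. (4) bounds every point mass of $\omega$, which settles the subset loss and the last assertion.

A Hamming-optimal set $H$ contains only labels with marginal probability at least $1/2$, so $|H|\le2k$. Apply Eq. (4) to $|H\triangle Y|=|Y|+\sum_{j\in H}(1-2y_j)$.

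For $H=\emptyset$, the F1 and Jaccard scores equal $\mathbb I(Y=\emptyset)$. For $h=|H|\ge1$, on the event $|Y|=l$ they equal, respectively,

$$\frac{2}{h+l}\sum_{j\in H}y_j\qquad\text{and}\qquad\sum_{A\subseteq H,\ 1\le|A|\le l}\binom{h+l-1}{|A|}^{-1}y^A.$$

The second expression is Newton's forward-difference expansion of $i/(h+l-i)$ at $i=|H\cap Y|$. The coefficients are nonnegative and sum to at most $2$ and $k$, respectively. Eq. (4) finishes the proof. $\square$

**Lemma 3.** *Under independent generation from $\mu\in\mathcal M_k$ with rates $p$, the array $U_p^{-1}\delta_S$ has mean $\mu$, and $\mathbb E\|U_p^{-1}\delta_S\|^2\le C\,b(p)^{k+1}$.*

*Proof.* Its entries are $\hat y^T$, where $\hat y_j=1-(1-s_j)/p_j$. Given $Y$, we have $\hat y_j=1$ on $Y$. The other coordinates are independent and centered, with variances $v_j=(1-p_j)/p_j$. This gives the mean.

Let $z$ be uniform on $\{0,2\}^q$. The functions $(z-1)^A$ are orthonormal, and $z^T=\sum_{A\subseteq T}(z-1)^A$. Hence $\|U_p^{-1}\delta_S\|^2=\sum_{m\le k+1}\mathbb E_z\,e_m(z\hat y)^2$. Finally,

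$$\mathbb E\big[e_m(z\hat y)^2\mid Y,z\big]=\sum_{B\cap Y=\emptyset,\ |B|\le m}(z^B)^2\,v^B\,e_{m-|B|}(z_Y)^2\le C\,b(p)^m.\qquad\square$$

### A.2 Proof of Theorem 1

Part 1 follows from Theorem 3, because a family containing $\mathcal F$ has no bottleneck if $\mathcal F$ has none. For the other two parts, we use a single instance.

**Part 2.** Split a bottleneck $D$ into $D_+$ and $D_-$, with $|D_+|=a:=\lceil|D|/2\rceil$. We construct two models with the following rates and marginal probabilities of relevance.

| | First model (rate, marginal) | Second model (rate, marginal) |
|---|---|---|
| $j\in D_+$ | $(2/3,\ 3/5)$ | $(1/3,\ 1/5)$ |
| $j\in D_-$ | $(1/3,\ 1/5)$ | $(2/3,\ 3/5)$ |

Outside $D$, all rates equal one.

Fix $Y_0\in\mathcal F$. Choose $B$ with $Y_0\cap D\subseteq B\subseteq D$ and $|B|=\max(a,|Y_0\cap D|)$. Since $|Y_0\setminus D|\le k-a$ and $|Y_0|\le k$, we have $|B|+|Y_0\setminus D|\le k$. Since $|B|\ge a$, we also have $|D_\pm\setminus B|\le|B\cap D_\mp|$. Each label of $D\setminus B$ can therefore be matched to a distinct label of $B$ on the opposite side. This partitions $D$ into $|B|$ blocks, each a singleton or a matched pair.

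In both models, let $Y$ agree with $Y_0$ outside $D$. Make the blocks independent, with at most one relevant label per block and the marginals in the table. Both posteriors lie in $\mathcal M_k$ and give positive probability to $Y_0$. In both models, each label of $D$ is excluded with probability $4/15$, and both labels of a pair are excluded with probability $(2/9)(1/5)$. Hence the laws of $S$ agree.

Average each posterior over $Y_0\in\mathcal F$. The rates do not depend on $Y_0$, so the laws of $S$ still agree. If a learner predicts a fixed $j\in D_+$ with probability $w$, its two expected regrets are at least $(1-w)/5$ and $3w/5$. The larger is at least $3/20$.

**Part 3.** Choose $\mu$ that is positive on all sets of size at most $k$ and has $\mu(1\in Y)=1/2$. Let $t_\pm=(1\pm\theta,1,\dots,1)$, and let $\mu_\pm$ be the truncation of $U_{t_\pm}\mu$. For small $\theta>0$, these are distributions with the same support as $\mu$, and $\mu_\pm(1\in Y)=(1\mp\theta)/2$.

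Under $\mu_\pm$, exclude the labels in $Z\setminus Y$, where the random set $Z$ is independent of $Y$ and satisfies

$$\Pr(A\subseteq Z)=2^{-|A|}\,\frac{\mu(A\cap Y=\emptyset)}{\mu_\pm(A\cap Y=\emptyset)}\qquad\text{for all }A\subseteq\mathcal Y.$$

The denominators are positive because $\emptyset$ is in the support. At $\theta=0$, these equations describe the uniform law. By Möbius inversion and continuity, they define a probability law for small $\theta$. For $|A|\le k$, the right side equals $(1/(2t_\pm))^A$, so both processes have order $k$. In both problems, $\Pr(A\cap S=\emptyset)=2^{-|A|}\mu(A\cap Y=\emptyset)$ for every $A$. The observations thus have the same law, while the optimal predictions for label 1 differ. $\square$

### A.3 Proof of Theorem 2

In this subsection, $\gamma>0$ denotes the relevant margin, and $K$ denotes any quantity of the form $C\gamma^{-C}$. Taking $D=\mathcal Y$ and $D=\{j\}$ in either margin gives

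$$q\ge2k+1,\qquad \mu(|Y|=k,\ j\notin Y)\ge\gamma\quad\text{for all }j. \tag{5}$$

For $\epsilon\le1$, we write $a\approx a'$ if $|a-a'|\le K\epsilon^c$. This relation is preserved by sums of at most $C$ terms and by multiplication by factors of size at most $K$. Moreover, $a^m\approx0$ implies $a\approx0$ for $1\le m\le C$. Each operation may enlarge $K$ and decrease $c$. The number of successive operations below depends only on $k$.

We first prove that the linearized problem is well conditioned. The next lemma is a weighted form of the rank theorem of Gottlieb (1966).

**Lemma 4.** *Let $2m<|D|\le2k+1$, and suppose that $0\le w\le|u_j|\le1$ for $j\in D$. For a function $h$ from the $m$-subsets of $D$ to a normed space,*

$$w^{k+1}\max_B\|h(B)\|\le C\max_{T\subseteq D,\ |T|=m+1}\Big\|\sum_{j\in T}u_jh(T\setminus j)\Big\|.$$

*Proof.* Assume $w>0$. For real-valued $h$, expanding the squares gives

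$$\sum_{|T|=m+1}\Big(\sum_{j\in T}h(T\setminus j)\Big)^2=\sum_{|A|=m-1}\Big(\sum_{j\in D\setminus A}h(A\cup j)\Big)^2+(|D|-2m)\sum_Bh(B)^2.$$

So the unweighted map has a left inverse. Its entries are bounded by $C$, since there are only finitely many pairs $(|D|,m)$. The same inverse applies to vector-valued functions. Apply it to $\tilde h(B)=h(B)/u^B$, using $\sum_{j\in T}u_jh(T\setminus j)=u^T\sum_{j\in T}\tilde h(T\setminus j)$, $|u^T|\ge w^{k+1}$, and $|u^B|\le1$. $\square$

**Lemma 5.** *If $\gamma=\gamma(\mu)>0$, then $\|u\|_*\le K\|L_u\mu^{(k)}\|$ for every $u\in\mathbb R^q$.*

*Proof.* Normalize $\|u\|_*=1$, and order the labels so that $|u_1|\ge\dots\ge|u_q|$. Put $G=\mu^{(k)}$, whose entries are the probabilities of the $k$-sets. Put $\epsilon=\|L_uG\|$, which we may assume is at most one. We show that $\|u\|_*\approx0$. This means $1\le K\epsilon^c$, which proves the lemma.

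For $T\subseteq D$, the slices satisfy

$$(L_uG)^T=\sum_{j\in T}u_jG^{T\setminus j}+L_{u_{\mathcal Y\setminus D}}G^T. \tag{6}$$

*Step 1: $u_{2k+1}\approx0$.* Let $D=\{1,\dots,2k+1\}$ and $a_m=\max_{|B|=m}\|G^B\|$, so that $a_{k+1}=0$. Eq. (6), Lemma 1(a,d), and Lemma 4 give

$$|u_{2k+1}|^{k+1}a_m\le C(\epsilon+a_{m+1})\qquad(0\le m\le k).$$

Hence $|u_{2k+1}|^{(k+1)^2}\max_ma_m\le C\epsilon$. The entries of $G$ sum to at least $\gamma$, so $\max_ma_m\ge c\gamma$. Thus $u_{2k+1}\approx0$.

*Step 2: downward induction.* Suppose that $0\le i\le2k$ and $u_{i+1}\approx0$. Put $D=\{1,\dots,i\}$, $\lambda=u(\mathcal Y\setminus D)$, and $h(B)=\mu(|Y|=k,\ Y\cap D=B)$. Sum the entries in Eq. (6). Since $|u(Y\setminus D)|\le k|u_{i+1}|$ for every $k$-set $Y$, we obtain

$$\sum_{j\in T}u_jh(T\setminus j)+\lambda h(T)\approx0\qquad(T\subseteq D). \tag{7}$$

We have $|\lambda|\le C$, so induction on $|T|$ gives $\lambda^{|T|+1}h(T)\approx0$. Since $\sum_{|T|\le k}h(T)\ge\gamma$, it follows that $\lambda\approx0$. If $i\ge1$, Eq. (7) and Lemma 4 now give $|u_i|^{k+1}h(B)\approx0$ whenever $|B|<i/2$. These values $h(B)$ sum to at least $\gamma$, so $u_i\approx0$.

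*Step 3: the Euclidean norm.* Running Step 2 down to $i=0$ gives $u_1\approx0$ and $u(\mathcal Y)\approx0$. For each $j$,

$$(L_uG)^\downarrow(k+1,\{j\})=u_j\,\mu(|Y|=k,\ j\notin Y)+\sum_{Y\ni j}G[Y]\,u(\mathcal Y\setminus Y).$$

By Eq. (5), $\gamma\|u\|_2\le\epsilon+k\big(|u(\mathcal Y)|+k|u_1|\big)\approx0$. $\square$

**Proof of Theorem 2.** We may assume $\epsilon\le\gamma/2$, since $\|\mu-\mu'\|\le C$. Put $t=p/p'$, $u=1-t$, and $F=U_p^{-1}W$. Then $U_{p'}^{-1}W=U_tF$.

*Step 1: an a priori bound.* Let $\eta_j$, $\eta'_j$, and $f_j$ be the entries of $\mu$, $\mu'$, and $F$ at $\{j\}$. Since $(U_tF)[\{j\}]=f_j+u_j(1-f_j)$, we have

$$u_j(1-f_j)=\eta_j'-\eta_j+\xi_j,\qquad\text{where }\|\xi\|_2\le\epsilon\text{ and }|\xi(\mathcal Y)|\le\epsilon.$$

Eq. (5) gives $1-f_j\ge\gamma/2$. Therefore

$$|u_j|\le(2/\gamma)(\eta_j+\eta_j'+|\xi_j|). \tag{8}$$

Each of $\eta$ and $\eta'$ sums to at most $k$, so $\|u\|_2\le K$. Summing the preceding identity gives $|u(\mathcal Y)|\le k+\epsilon+\|u\|_2\|f\|_2\le K$. By Lemma 1(b),

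$$\|U_t\mu-\mu'\|\le K\epsilon,\qquad \|\mu-\mu'\|\le K(\epsilon+\|u\|_*). \tag{9}$$

*Step 2: positivity forces $\|u\|_*\approx0$.* Order the labels by decreasing $|u_j|$. For $D=\{1,\dots,i\}$ with $0\le i\le2k+1$, define

$$N=|Y\setminus D|,\qquad\phi_l=\mathbb E_\mu\binom Nl,\qquad\phi'_l=\mathbb E_{\mu'}\binom Nl.$$

Let $\tilde y_j=u_j+t_jy_j$, which equals $1$ on $Y$ and $u_j$ off $Y$. Sum the level-$l$ entries of a slice of $U_t\mu-\mu'$. By Eq. (9) and Lemma 1(d),

$$\mathbb E_{\mu'}\Big[y^B\binom Nl\Big]\approx\mathbb E_\mu\big[\tilde y^B\,e_l(\tilde y_{\mathcal Y\setminus D})\big]\qquad(B\subseteq D,\ |B|+l\le k+1). \tag{10}$$

**Claim A.** *If $i\le2k$ and $u_{i+1}\approx0$, then $\|u_{\mathcal Y\setminus D}\|_*\approx0$. Moreover, $e_l(\tilde y_{\mathcal Y\setminus D})\approx\binom Nl$ uniformly over $|Y|\le k$ and $l\le k+1$.*

Eq. (8) gives

$$\sum_{j>i}u_j^2\le(2/\gamma)\big(2k|u_{i+1}|+\|u\|_2\,\epsilon\big)\approx0.$$

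Let $\lambda=u(\mathcal Y\setminus D)$, so that $|\lambda|\le K$. On $\mathcal Y\setminus(D\cup Y)$, the first power sum of $u$ is within $k|u_{i+1}|$ of $\lambda$, and the power sums of degrees $2,\dots,k+1$ are $\approx0$. Newton's identities give $e_a(u_{\mathcal Y\setminus(D\cup Y)})\approx\lambda^a/a!$. Hence

$$e_l(\tilde y_{\mathcal Y\setminus D})\approx\sum_{a=0}^l\binom N{l-a}\frac{\lambda^a}{a!}. \tag{11}$$

Take $B=\emptyset$ in Eq. (10), and then invert the convolution using $e^{\lambda z}e^{-\lambda z}=1$. For $l\le k+1$, this gives

$$\phi_l'\approx\sum_{a=0}^l\phi_{l-a}\frac{\lambda^a}{a!},\qquad\phi_l\approx\sum_{a=0}^l\phi'_{l-a}\frac{(-\lambda)^a}{a!}.$$

All $\phi_l$ and $\phi'_l$ are nonnegative, with $\phi_0=\phi_0'=1$ and $\phi_{k+1}=\phi_{k+1}'=0$. At $l=k+1$, use the first relation if $\lambda\ge0$ and the second if $\lambda<0$. Either way, $|\lambda|^{k+1}\approx0$. Together with Eq. (11), this proves Claim A.

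**Claim B.** *Let $A\subseteq D$ and $l=k+1-|A|\ge0$, with $u\ge0$ on $A$ or $u\le0$ on $A$. If $l=0$, or if the hypothesis of Claim A holds, then $|u^A|\,\phi_l\approx0$.*

In both cases, we may replace $e_l(\tilde y_{\mathcal Y\setminus D})$ by $\binom Nl$ in Eq. (10). Note that $y^A\binom Nl=0$ whenever $|Y|\le k$.

Suppose that $u\ge0$ on $A$, and take $B=A$. The left side of Eq. (10) is zero. The right side is at least $u^A\phi_l$, because $\tilde y_j\ge u_j\ge0$ on $A$.

Suppose that $u\le0$ on $A$. Multiply Eq. (10) by $(-u)^{A\setminus B}$ and sum over $B\subseteq A$. We obtain

$$|u^A|\,\phi'_l\le\mathbb E_{\mu'}\Big[(y-u)^A\binom Nl\Big]\approx t^A\,\mathbb E_\mu\Big[y^A\binom Nl\Big]=0.$$

The case $B=\emptyset$ gives $\phi_l'\approx\phi_l$. This proves Claim B.

Now take $i=2k+1$. Some $k+1$ labels of $D$ share a sign, so Claim B with $l=0$ gives $u_{2k+1}\approx0$. Next, suppose that $1\le i\le2k$ and $u_{i+1}\approx0$. Choose $A\subseteq D$ of size $\lceil i/2\rceil$ on which $u$ has one sign. For $l=k+1-\lceil i/2\rceil$,

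$$\phi_l\ge\mu(N\ge l)=\mu(N>k-i/2)\ge\gamma.$$

Claim B gives $u_i\approx0$. By induction, $u_1\approx0$. Claim A with $i=0$ then gives $\|u\|_*\le K\epsilon^c$. Part (a) follows from Eq. (9).

*Step 3: the linear bound.* Let $\gamma=\gamma(\mu)$. The array $\mu'$ vanishes at level $k+1$. If $\|u\|_*\le1$, then Lemma 5, Lemma 1(c), and Eq. (9) give

$$\|u\|_*\le K_1(\epsilon+\|u\|_*^2)$$

for some $K_1\ge1$ of the form $C\gamma^{-C}$. By Step 2, there is $K_2$ of the same form such that $\epsilon\le1/K_2$ implies $\|u\|_*\le1/(2K_1)$. In that case $\|u\|_*\le2K_1\epsilon$, and Eq. (9) proves (b). If $\epsilon>1/K_2$, then $\|\mu-\mu'\|\le C\le CK_2\epsilon$. $\square$

### A.4 Proof of Theorem 3

We use the theorem of Stone (1977): for any distribution on $\mathbb R^d$ and any bounded response, the $m_n$-nearest-neighbor average converges in $L^1$ to the regression function at an independent test point, provided that $m_n\to\infty$ and $m_n/n\to0$.

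Applied to each response $s^T$, it gives $\|\widehat W_x-P_x\|\to0$ in probability. The operator norm of $U_{p(x)}^{-1}$ and the quantity $1/\gamma_0(\mu_x)$ are almost surely finite and do not depend on $n$. Hence Eq. (3) and Theorem 2(a) give $\|\hat\mu_x-\mu_x\|\to0$ in probability. This distance is bounded, so its expectation also tends to zero. Lemma 2 concludes the proof. $\square$

### A.5 Proof of Theorem 4

**Upper bound.** The regret of a plug-in classifier is at most $C$, so we may assume $n\ge b^{k+1}$. Divide $[0,1]^d$ into $J^d$ equal cubes, where $J=\lfloor(n/b^{k+1})^{1/(2\beta+d)}\rfloor$. Predict $\emptyset$ in cubes without data, which costs at most $C$.

Condition on $x$ and on all training instances. Suppose that the cube of $x$ contains $n_x\ge1$ of them. For each such $x_i$, put $t_i=p(x_i)/p(x)$. Smoothness gives $\|1-t_i\|_*\le4J^{-\beta}$. The arrays

$$\Phi_i=U_{p(x)}^{-1}\delta_{S_i}=U_{t_i}U_{p(x_i)}^{-1}\delta_{S_i}$$

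are independent. By Lemmas 1(b) and 3, their means $U_{t_i}\mu_{x_i}$ lie within $CJ^{-\beta}$ of $\mu_x$, and $\mathbb E\|\Phi_i\|^2\le Cb^{k+1}$. The norm comes from an inner product, so

$$\mathbb E\|U_{p(x)}^{-1}\widehat W_x-\mu_x\|\le C\Big(J^{-\beta}+\sqrt{b^{k+1}/n_x}\Big).$$

For a cube of probability $w>0$, the binomial count satisfies $\mathbb E(1+n_x)^{-1}\le1/((n+1)w)$. Averaging over $x$ gives $\mathbb E(1+n_x)^{-1}\le J^d/n$. By Eq. (3), Theorem 2(b), Lemma 2, and Jensen's inequality, the expected regret is at most

$$C\gamma^{-C}\Big(J^{-\beta}+\sqrt{b^{k+1}J^d/n}+1/n\Big)\le C\gamma^{-C}r_n.$$

**Lower bound.** We construct models whose candidate moments agree unless they involve at least $k+1$ rare labels. Converting moment matching into a $\chi^2$ bound is a standard technique; see, for example, Wu & Yang (2020).

*Step 1: the base posterior.* Let $M=\lfloor(b-3)/2\rfloor$, so that $M\ge\max(4k^2,b/4)$. Let $Q=\{2,\dots,M+1\}$. Labels outside $\{1\}\cup Q$ are never relevant and have rate one, so we ignore them. The *type* of $Y$ is $(y_1,N)$, where $N=|Y\cap Q|$. Put

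$$\psi(Y)=\mathcal L(\emptyset,Y)-\mathcal L(\{1\},Y).$$

For each set loss, $|\psi|\le1$, $\psi(\emptyset)=-1$, and $\psi(\{1\})=1$.

Let $\tau>0$ be small. Until $\tau$ is fixed, constants do not depend on it. Let $\mu\in\mathcal M_k$ be uniform within each type. Give mass $\tau^2$ to type $(0,k)$, and mass $\tau$ to every other type except $(0,0)$ and $(1,0)$. Split the rest between $\emptyset$ and $\{1\}$ so that $\mathbb E_\mu\psi=0$. Each of these two sets then has mass $1/2+O(\tau)$.

*Step 2: the perturbation.* For small $\lambda$ of either sign, put $u_j=\lambda/M$ on $Q$. As before, write $t=1-u$ and $\tilde y_j=u_j+t_jy_j$. Choose

$$u_1=-\frac{\mathbb E_\mu[y_1e_k(\tilde y_Q)]}{\mathbb E_\mu[(1-y_1)e_k(\tilde y_Q)]},\qquad\text{so that}\qquad\mathbb E_\mu[\tilde y_1e_k(\tilde y_Q)]=0. \tag{12}$$

We have $e_k(\tilde y_Q)=\sum_a\binom N{k-a}\binom{M-N}a(\lambda/M)^a$. The denominator is therefore $\tau^2+O(|\lambda|)$. The numerator is $w\lambda(M-k+1)/M+O(\lambda^2)$, where $w\ge\tau$ is the mass of type $(1,k-1)$. If $|\lambda|$ is small in terms of $k$ and $\tau$, then $u_1$ and $\lambda$ have opposite signs, and

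$$|\lambda|/(2\tau)\le|u_1|\le2|\lambda|/\tau^2\le\tau.$$

Let $\mu_\lambda$ be the truncation of $U_t\mu$. The factor of $U_t$ that acts on label 1 fixes $\delta_{\{1\}}$ and adds $u_1(\delta_{\{1\}}-\delta_\emptyset)$ to $\delta_\emptyset$. By Lemma 1(b), it moves the remaining part of $\mu$ by $O(\tau|u_1|)$ in norm. The factor that acts on $Q$ moves the result by $O(|\lambda|)=O(\tau|u_1|)$. For a signed measure that is uniform within types, the $\ell_1$ norm is the sum of the absolute type masses. Eq. (4), with $A=\emptyset$ and $A=\{1\}$, therefore gives

$$\Big\|\mu_\lambda-\mu-\frac{u_1}2(\delta_{\{1\}}-\delta_\emptyset)\Big\|_1\le C\tau|u_1|.$$

Now fix $\tau$ sufficiently small in terms of $k$, and restrict $|\lambda|$ to be at most a sufficiently small $c$. Then $\|\mu_\lambda-\mu\|_1\le C|\lambda|$, and every type retains at least half its mass. In particular, $\mu_\lambda\in\mathcal M_k$. Also, $\mathbb E_{\mu_\lambda}\psi$ has the sign of $u_1$ and magnitude at least $|u_1|/2$.

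Every $H\notin\{\emptyset,\{1\}\}$ satisfies $\mathcal L(H,\emptyset)+\mathcal L(H,\{1\})\ge4/3$. Its expected loss is thus at least $2/3-O(\tau)$, whereas $\emptyset$ and $\{1\}$ have expected loss $1/2+O(\tau)$. Consequently,

$$\text{the regrets of any prediction under }\mu_\lambda\text{ and }\mu_{-\lambda}\text{ sum to at least }c|\lambda|. \tag{13}$$

If $|D|\le2k$, a uniform $k$-subset of $Q$ avoids $D$ with probability at least $1-2k^2/M\ge1/2$. If $|D|>2k$, every $k$-set contains less than half of $D$. Hence $\gamma(\mu_\lambda)\ge\tau^2/4=:\gamma_k$.

Use the rates $p_\lambda=1/(2t)$ on $\{1\}\cup Q$. They lie in $[1/3,2/3]$, so $b(p_\lambda)\le2M+3\le b$. Moreover, $\|\ln p_\lambda-\ln p_0\|_1\le C|\lambda|$.

*Step 3: the divergence.* Let $P_\lambda$ be the law of $S$ under $(\mu_\lambda,p_\lambda)$. Let $\nu$ be the signed measure with $\nu[T]=\mathbb E_\mu\tilde y^T$ for sets $T$ of every size. Since $p_\lambda t=p_0$, independent generation with rates $p_\lambda$ maps $\nu$ to $P_0$.

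Put $\omega=\nu-\mu_\lambda$. Its moments vanish for $|T|\le k$. By Eq. (12) and symmetry, they also vanish when $T$ consists of label 1 and $k$ labels of $Q$. Every other $T$ has $l=|T\cap Q|\ge k+1$. A fixed $i$-subset of $Q$ lies in $Y$ with probability at most $(k/M)^i$, so

$$|\omega[T]|=|\nu[T]|\le\sum_{i=0}^k\binom li\Big(\frac kM\Big)^i\Big(\frac{|\lambda|}M\Big)^{l-i}\le|\lambda|\Big(\frac{k+1}M\Big)^l.$$

Let $P_\emptyset$ be the law of $S$ given $Y=\emptyset$, under the rates $p_\lambda$. Under $P_\emptyset$, the variables $\zeta_j=s_j/(1-p_{\lambda,j})-1$ are independent and centered, with variance at most 2. The law of $S$ given $Y$ has density $\prod_{j\in Y}(1+\zeta_j)$ with respect to $P_\emptyset$. Thus $P_0-P_\lambda$ has density $\sum_T\omega[T]\zeta^T$. Since $P_\lambda\ge\mu_\lambda\{\emptyset\}P_\emptyset\ge cP_\emptyset$,

$$\chi^2(P_0\,\|\,P_\lambda)\le C\sum_T2^{|T|}\omega[T]^2\le C\lambda^2\sum_{l\ge k+1}\frac{(2(k+1)^2)^l}{l!\,M^l}\le\frac{C\lambda^2}{b^{k+1}}.$$

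The squared Hellinger distance $d_H^2(P,P')=\sum_S(\sqrt{P(S)}-\sqrt{P'(S)})^2$ is at most $\chi^2$. By the triangle inequality, $d_H^2(P_\lambda,P_{-\lambda})\le C\lambda^2/b^{k+1}$.

*Step 4: Assouad's argument.* Put $J=\lceil(n/b^{k+1})^{1/(2\beta+d)}\rceil$ and $\lambda=c_0J^{-\beta}$, where $c_0$ is small in terms of $k$. Let $x$ be uniform on a grid of $J^d$ points with spacing $1/J$. At each point, use the model for $\lambda$ or the model for $-\lambda$. Every choice of signs gives a problem in $\mathcal P(b,\gamma,\beta)$.

If two choices differ at one point, the laws of the training sample have squared Hellinger distance at most $CnJ^{-d}\lambda^2/b^{k+1}\le1/4$. Their total variation distance is then at most $1/2$. By Eq. (13), the two expected regrets at that point sum to at least $c\lambda/2$. Averaging over the points and the signs gives expected regret at least $c\lambda\ge c\,r_n$. $\square$

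### A.6 Proof of Theorem 5

Fix $x$ with $\gamma(\mu_x)\ge\gamma$. Write $(\mu,p,P)$ for the true quantities and $(\mu',p',P')$ for the modeled ones. Let $\rho=\rho_g(x)=\sum_S\sqrt{P(S)P'(S)}$.

Suppose that $\rho\ge1/2$, and let $W=\sqrt{PP'}/\rho$, which is a probability distribution. Both $\chi^2(W\|P)$ and $\chi^2(W\|P')$ are at most $\rho^{-2}-1\le6(1-\rho)$. By Cauchy–Schwarz and Lemma 3,

$$\|U_p^{-1}W-\mu\|\le\sum_S|W(S)-P(S)|\,\|U_p^{-1}\delta_S\|\le C\sqrt{b^{k+1}(1-\rho)}.$$

The same bound holds for $\|U_{p'}^{-1}W-\mu'\|$. By Theorem 2(b) and Lemma 2, the regret at $x$ is at most $C\gamma^{-C}\sqrt{b^{k+1}(1-\rho)}$. The regret at any instance is at most $C$, so this also holds if $\rho<1/2$. Averaging over $x$ gives

$$\mathrm{Reg}_{\mathcal L}(f_g)\le C\gamma^{-C}\sqrt{b^{k+1}\,\mathbb E[1-\rho_g(x)]}+C\Pr\big(\gamma(\mu_x)<\gamma\big).$$

Jensen's inequality gives $\mathrm{KL}(P\|P')\ge-2\ln\rho\ge2(1-\rho)$. The expectation of this divergence is $R(g)-R^*$, which proves the first assertion.

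For the second, the square root of the sample likelihood ratio of a fixed $g$ against the truth has expectation $(\mathbb E\rho_g)^n\le\exp(-n\,\mathbb E[1-\rho_g])$. For the empirical minimizer, this ratio is at least one. Markov's inequality and a union bound show that the minimizer satisfies $\mathbb E_x[1-\rho_g(x)]\le\ln(|\mathcal G|/\alpha)/n$ with probability at least $1-\alpha$. $\square$

### A.7 Proof of Proposition 1

Let $Y$ and $Y'$ be the relevant sets behind $S$ and $S'$. For a set $B$ of size $2k$ with $j\notin B$, independence gives

$$\mathbb E\big[(s-s')^B\mid Y,Y'\big]=p^B\,(y-y')^B.$$

The right side vanishes unless $B\subseteq Y\triangle Y'$. Since $|Y|,|Y'|\le k$, that inclusion forces $Y$ and $Y'$ to be disjoint $k$-sets with union $B$. In this case, $(y-y')^B=(-1)^k$ and $j\notin Y$. Summing over $B$ gives

$$\mathbb EZ_j=\sum_{\substack{|Y|=|Y'|=k\\ Y\cap Y'=\emptyset,\ j\notin Y\cup Y'}}\mu\{Y\}\,\mu\{Y'\}\,p^{Y\cup Y'}>0.$$

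Given $(Y,Y')$, the variable $1-s_j$ is independent of $Z_j$. Its conditional mean is $p_j$ for every pair that contributes to the sum. Therefore $\mathbb E[(1-s_j)Z_j]=p_j\,\mathbb EZ_j$. $\square$
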